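\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\diag}{diag}

\title{Near-Optimal Selection from Algorithmic Rankings\\ with Side Information, for Arbitrary Candidate Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm sees a noisy ranking of $N$ candidates and, for each position, whether the candidate there is free or busy. It then makes one offer. Donahue, Immorlica, and Lucier gave a strategy with an instance-dependent additive error for the case in which all candidates but one are identical. We allow arbitrary known values, availabilities, and busy penalties. Assume that statuses are independent and that the ranking comes from i.i.d.\ log-concave noise, as in the Plackett--Luce and Gaussian models. We give a randomized strategy that earns a $1-\eps$ fraction of the Bayes-optimal expected utility. Given a sampler for the truncated noise, it runs in time polynomial in $N$ and $1/\eps$. The guarantee is an average over status vectors, and the degree of the polynomial is large. With a common busy penalty, we also show that the best window strategy has worst-case ratio exactly $1/2$, and that a more accurate ranking can hurt a firm that responds optimally. The loss never exceeds one half, can approach one half under Gaussian noise, and can reach $8\%$ under Plackett--Luce.
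\end{abstract}

\section{Introduction}

Suppose that you have one interview slot and a list of applicants sorted by a ranking tool. Beside each entry is a flag saying whether the applicant already has a job. Employed applicants are harder to recruit, but they also tend to be stronger. Whom should you invite?

Donahue, Immorlica, and Lucier \cite{DIL} introduced a model of this decision. They concentrate on the \emph{superstar} setting, where one candidate is strong and the rest are interchangeable. There they recommend a \emph{window strategy}: look for a preferred status among the first few entries, and otherwise take the top entry. Their Theorem 1 bounds the additive error of this rule in terms of the parameters of the instance. For general values they propose a second window rule, also with an instance-dependent error. Neither error can be made small at the firm's request.

Once the candidates differ, there are $N!$ ways to match them to positions, and a flag near the bottom of the list can change what the firm should believe about the top. Can a firm use all of this information without exponential work? And if it does, will it always welcome a better ranking tool?

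\medskip\noindent\textbf{Motivation:} The model is meant to show how an algorithmic tool interacts with a user who has information of her own. For that purpose we should know whether the best response is computationally within reach. We should also know which conclusions about accuracy depend on there being a single strong candidate.

\medskip\noindent\textbf{Summary:} Section \ref{sec:model} sets up the model, in which statuses are independent and the ranking noise is i.i.d.\ and log-concave. Section \ref{sec:related} reviews earlier work. Section \ref{sec:strategy} contains our main result, Theorem \ref{thm:main}: for arbitrary candidates, a randomized strategy earns $(1-\eps)$ times the optimal expected utility in $(N/\eps)^{O(1)}$ arithmetic operations and draws of truncated noise. The same section shows that window strategies can lose half of the optimum. Section \ref{sec:welfare} shows that increased accuracy can lower the optimal firm's utility, and that with a common penalty the worst case is a factor of two. Section \ref{sec:beyond} treats richer side information, and Section \ref{sec:discuss} lists what remains open. Proofs are in the appendices.

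\section{Model, notation, and assumptions}\label{sec:model}

\textbf{Candidates:} Candidate $i\in[N]$ has a value $v_i\ge0$, a probability $p_i\in[0,1]$ of being free, and a busy penalty $\gamma_i\ge1$. Her status $c_i$ is $1$ (free) with probability $p_i$ and $0$ (busy) otherwise. Statuses are independent of each other and of the ranking. Selecting her gives utility $u_i(c_i)$, where $u_i(1)=v_i$ and $u_i(0)=v_i/\gamma_i$.

An instance has a \emph{common penalty} if all $\gamma_i$ equal one number $\gamma$. It is \emph{standard} if, in addition, $v_i\ge v_j$ implies $p_i\le p_j$. Our main theorem needs neither condition. All of our negative examples satisfy both.

\medskip\noindent\textbf{Ranking:} Candidate $i$ receives the score $\theta v_i+\xi_i$, where $\theta\ge0$ is the \emph{accuracy}. Throughout the paper, the $\xi_i$ are i.i.d.\ with a log-concave density. Candidates are listed by decreasing score, and $\sigma_k$ is the candidate in position $k$. Gumbel noise gives the Plackett--Luce model \cite{Luce,Plackett} used in \cite{DIL}, whose scale parameter is $\beta=1/\theta$. Gaussian, Laplace, logistic, and uniform noise are also covered.

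\medskip\noindent\textbf{Firm strategy:} The firm knows the parameters but not $\sigma$. It observes the status vector $S=(c_{\sigma_1},\dots,c_{\sigma_N})$ and selects a position. Write
\[
U_k(s)=\E\big[u_{\sigma_k}(S_k)\,\ind\{S=s\}\big],\qquad \OPT=\sum_s\max_kU_k(s).
\]
Thus $\OPT$ is the Bayes-optimal expected utility. The window strategy \emph{$k$-free} selects the first free candidate if one appears in the top $k$, and position $1$ otherwise. The strategy \emph{$k$-busy} is defined symmetrically.

\medskip\noindent\textbf{Computation:} We charge unit cost for arithmetic, for a uniform random number, and for a draw of the noise conditioned on lying below a given threshold. For Plackett--Luce the last operation is unnecessary: it is enough to draw candidates with probabilities proportional to the weights $e^{\theta v_i}$.

\section{Related work}\label{sec:related}

The closest work is \cite{DIL}. In the superstar setting, their Theorem 1 bounds the error of their Algorithm 1, at each status vector, by
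\[
\frac{p_2}{p_1}\,v_2\,(1-1/\gamma_2)\,\big(1-P[\sigma^1]-P[\sigma^j]\big).
\]
Here candidate $1$ is the superstar, $P[\sigma^k]$ is the probability that she is in position $k$, and $j$ is the first position whose status differs from that of the top position. Their Section 6 treats general values with a rule based on pairwise votes. We know of no earlier polynomial-time strategy for general values whose ratio to $\OPT$ approaches one.

Noisy rankings of this kind also appear in work on algorithmic monoculture. Kleinberg and Raghavan \cite{KR} use the fact that shrinking the noise can only repair inversions, and we borrow that coupling. Kleinberg, Sinanaj, and Tardos \cite{KST} show that log-concave noise has the swap property behind Lemma \ref{lem:first}.

Our estimator is the standard bootstrap particle filter \cite{GSS}. Its unbiasedness and the telescoping decomposition of its error are classical \cite{DM}. Golowich et al.\ \cite{Gol} give general guarantees for such filters under $\chi^2$ and coverage assumptions. Our main task is to prove that a condition of this type holds for every instance of the ranking model. We phrase the condition as a variant of approximate max-information \cite{Dwork}.

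To prove it, we adapt an idea of Han and Niles-Weed \cite{HNW}, whose bounds were sharpened by Liang and Han \cite{LH}. They compare a shuffled sample with an i.i.d.\ one by writing a second moment as a permanent and bounding the permanent with complex Gaussian variables. We apply this to a random subset of the candidates and a Poisson reference measure. The additional ingredient is a determinant inequality, Lemma \ref{lem:det}, which leads to a polynomial bound uniformly over log-concave densities. Finally, if the firm saw the numerical scores, its posterior could be approximated with the permanent algorithm of \cite{JSV}. Here the scores are hidden and must be integrated out as well.

\section{Arbitrary values: optimal selection strategies}\label{sec:strategy}

\subsection{The limits of window strategies}

We begin with a known reduction \cite{DIL,KST}.

\begin{lemma}\label{lem:first}
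With a common penalty, if $k<l$ and $s_k=s_l$, then $U_k(s)\ge U_l(s)$. Hence the first free or the first busy candidate is an optimal choice.
\end{lemma}

Choosing between these two candidates is the hard part. Call a strategy \emph{$r$-blind} if it always selects one of them, and if its choice ignores the last $r$ statuses whenever both statuses occur in the first $N-r$ positions. Every window strategy, and both algorithms of \cite{DIL}, are $r$-blind for every $r$.

\begin{proposition}\label{prop:window}
Let $\eps>0$.
\begin{enumerate}
\item[(a)] With a common penalty, one of $N$-free and $N$-busy earns at least $\OPT/2$.
\item[(b)] There are an integer $r$ and a standard Plackett--Luce instance with two types of candidates on which every $r$-blind strategy earns at most $(1/2+\eps)\OPT$.
\item[(c)] There is a standard Plackett--Luce superstar instance on which Algorithm 1 of \cite{DIL} earns at most $\eps\,\OPT$.
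\end{enumerate}
\end{proposition}

Part (c) is consistent with the additive bound of \cite{DIL}, because $p_2/p_1$ is large in the example. Part (b) shows that tuning the window cannot give a ratio above $1/2$. To do better, the firm must read essentially the whole list.

\subsection{Algorithm for selecting a candidate}

We reduce selection to estimating the probability of a word. A \emph{labeled ranking} consists of a ranking as in Section \ref{sec:model} and independent labels $c_i$ from an alphabet of size $m$. The labels are independent of the ranking and may have different distributions. Let $S$ be the word of labels in ranked order, and let $P(y)=\Pr[S=y]$.

Think of $T_i=-(\theta v_i+\xi_i)$ as the \emph{arrival time} of candidate $i$, so that the ranking is the order of arrival. The \emph{state} after $k$ arrivals is $X_k=(t_k,R_k)$, where $t_k$ is the time of the $k$th arrival and $R_k$ is the set of candidates yet to arrive. We start from $X_0=(-\infty,[N])$. Given the history up to the $k$th arrival, the times $T_i$ for $i\in R_k$ are independent and conditioned to exceed $t_k$, and their labels still have the prior distribution. We can therefore simulate one \emph{step}, producing $X_{k+1}$ and $S_{k+1}$ from $X_k$, in $O(N)$ operations. Under Plackett--Luce, the next candidate is drawn from $R_k$ in proportion to $e^{\theta v_i}$, and $t_k$ need not be stored.

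\begin{algo}[\textsc{Estimate}]
The input is a labeled ranking, a word $y$, and an integer $M$.
\begin{enumerate}
\item Set $\hat P_0=1$. The only survivor of round $0$ is $X_0$.
\item For $k=1,\dots,N$, run $M$ independent trials. Each trial picks a uniformly random survivor of round $k-1$ and simulates one step from it. The new state survives if the new label is $y_k$. Set $\hat P_k=\hat P_{k-1}\cdot(\text{number of survivors})/M$. If there are no survivors, return $\hat P(y)=0$.
\item Return $\hat P(y)=\hat P_N$.
\end{enumerate}
\end{algo}

Let $P_i$ be the distribution of the word when candidate $i$ always carries a third label $*$ and every other candidate is labeled by her status. Let $s^k$ be $s$ with its $k$th letter replaced by $*$. Put $a_i(1)=p_iu_i(1)$ and $a_i(0)=(1-p_i)u_i(0)$. Splitting according to the candidate in position $k$ gives
\begin{equation}\label{eq:U}
U_k(s)=\sum_{i=1}^Na_i(s_k)\,P_i(s^k).
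\end{equation}

\begin{algo}[\textsc{Select}]
The input is an instance, a status vector $s$, and $\eps\in(0,1)$.
\begin{enumerate}
\item Set $J=\lceil11N^3/\eps\rceil$ and $M=3J^{28}$.
\item For all $i$ and $k$, compute $\hat P_i(s^k)$ with \textsc{Estimate}.
\item Return a position maximizing $\hat U_k(s)=\sum_ia_i(s_k)\hat P_i(s^k)$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:main}
For every log-concave noise density, every accuracy, and all values, availabilities, and penalties, the expected utility of \textsc{Select} is at least $(1-\eps)\OPT$. The expectation is over the ranking, the statuses, and the algorithm's randomness. The algorithm uses $O(N^4M)=(N/\eps)^{O(1)}$ operations, with absolute implied constants.
\end{theorem}

The running time does not depend on how widely the values are spread or on how rare a status is. One difference from \cite[Theorem 1]{DIL} should be kept in mind: that bound is stated for each status vector, while ours is an average. By Markov's inequality, the status vectors on which our conditional expected loss exceeds $a\cdot\OPT$ have total probability at most $\eps/a$. In the superstar setting the posterior has only $N$ atoms and can be computed directly, so the content of Theorem \ref{thm:main} lies in removing that assumption.

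\subsection{Why polynomially many trials suffice}

Theorem \ref{thm:main} follows from a statement about the total error of \textsc{Estimate} over all $m^N$ words.

\begin{theorem}\label{thm:est}
For every labeled ranking with log-concave noise and $m$ labels, and every integer $J\ge2$, \textsc{Estimate} with $M=mJ^{8m+4}$ satisfies
\[
\sum_y\E\big|\hat P(y)-P(y)\big|\le 11N^2/J.
\]
\end{theorem}

The filter discards states by looking only at the labels read so far. It could fail if the later labels pointed to a tiny set of states, all of which had been discarded. The next definition limits how much the later labels can reveal.

\begin{definition}[Envelope]
A finite measure $\nu$ is an \emph{envelope with slack $\delta$} for a random pair $(X,Y)$ if
\[
\Pr[(X,Y)\in E]\le(P_X\otimes\nu)(E)+\delta
\]
for every measurable set $E$, where $P_X$ is the law of $X$. For discrete $Y$, this is equivalent to $\E\sum_y(\Pr[Y=y\mid X]-\nu(y))^+\le\delta$.
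\end{definition}

We prove Theorem \ref{thm:est} in three steps. The first holds the main difficulty: at a fixed time, the future labels reveal only $O(m\log J)$ bits about who has yet to arrive, up to a small slack.

\begin{lemma}\label{lem:fixed}
Fix $\tau\in\mathbb R$ and an integer $J\ge2$. Let $R(\tau)=\{i:T_i>\tau\}$, and let $W(\tau)$ list the labels of $R(\tau)$ in order of arrival. Then $(R(\tau),W(\tau))$ has an envelope of total mass $J^{8m+1}$ and slack $4N/J$.
\end{lemma}

The second step passes from fixed times to arrival times. We write $S_{>k}=(S_{k+1},\dots,S_N)$, and similarly for other ranges of positions.

\begin{lemma}\label{lem:arrival}
For $J\ge2$, the pairs $(X_k,S_{>k})$, $k\in[N]$, have envelopes of mass at most $NJ^{8m+2}$ whose slacks sum to at most $5N^2/J$.
\end{lemma}

The third step converts envelopes into an error bound.

\begin{lemma}\label{lem:filter}
If each pair $(X_k,S_{>k})$ has an envelope of mass at most $K$ and slack $\delta_k$, then
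\[
\sum_y\E\big|\hat P(y)-P(y)\big|\le N\sqrt{mK/M}+2\sum_{k=1}^N\delta_k.
\]
\end{lemma}

\section{Arbitrary values: welfare implications}\label{sec:welfare}

We now write $\OPT(\theta)$ and vary the accuracy, keeping the candidates fixed.

\subsection{Welfare of the firm}

Theorem 2 of \cite{DIL} states that accuracy benefits a window-using firm in the superstar setting. The analogous statement for an optimal firm is false once there are three types of candidates.

\begin{theorem}\label{thm:acc}
Let $\eps>0$.
\begin{enumerate}
\item[(a)] With a common penalty, $\OPT(\theta')\ge\OPT(\theta)/2$ whenever $\theta'\ge\theta$.
\item[(b)] Under Gaussian noise, there are a standard instance with three types and accuracies $0<\theta<\theta'\le\theta+\eps$ such that $\OPT(\theta')\le(1/2+\eps)\OPT(\theta)$.
\item[(c)] Under Plackett--Luce, there are a standard instance with three types and accuracies $0<\theta<\theta'\le\theta+\eps$ such that $\OPT(\theta')\le0.92\,\OPT(\theta)$.
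\end{enumerate}
\end{theorem}

The examples use a very large group of strong, busy candidates as a yardstick. At the lower accuracy, the unluckiest members of this group are scattered among the free candidates. By counting them, the firm learns the numerical scores of the free candidates and not only their order. A slightly better tool moves the whole group to the top, and this information disappears.

\subsection{Welfare of candidates and of the ranking company}

Theorems 3 and 4 of \cite{DIL} show that accuracy can reduce how often a window-using firm selects a busy candidate, or the top entry. For an optimal firm with three types, both reductions can be nearly total.

\begin{theorem}\label{thm:top}
The instance in Theorem \ref{thm:acc}(b) can be chosen so that the optimal strategy, with ties broken toward the top of the list, behaves as follows. At accuracy $\theta$, with probability at least $1-\eps$ it selects a busy candidate in position $1$. At accuracy $\theta'$, with probability at least $1-\eps$ it selects a free candidate in a lower position.
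\end{theorem}

\section{Beyond one bit and one offer}\label{sec:beyond}

The analysis of \textsc{Select} uses very little about the meaning of a status. It therefore covers several levels of availability and several interview slots.

\begin{theorem}\label{thm:general}
Let each status take one of $d$ values, with arbitrary known distributions, independently across candidates and of the ranking. Let the utilities $u_i(c)\ge0$ be arbitrary. Suppose that the firm selects a prescribed number of distinct positions at once and receives the sum of their utilities. Under log-concave noise, a randomized strategy earns $(1-\eps)$ times the optimal expected utility in $(2N/\eps)^{O(d)}$ operations.
\end{theorem}

\section{Discussion}\label{sec:discuss}

\textbf{Firm's strategy:} Under log-concave noise, nearly optimal expected utility is attainable in polynomial time for any candidate pool. Our exponent is far too large for the bound to be a practical prescription, and we have not optimized it. The filter can be run with any $M$, and we do not know how small $M$ can be.

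\medskip\noindent\textbf{Welfare:} A less noisy ranking need not be more useful, even to the firm that buys it and responds optimally. Our examples need very large pools, so they settle the worst case and say little about typical markets. Under Plackett--Luce with a common penalty, the worst-case loss lies between $8\%$ and $50\%$.

\medskip\noindent\textbf{Extensions:} We do not obtain a deterministic strategy, a guarantee for every individual status vector, or a running time polynomial in the number of statuses. The Mallows model is also outside our analysis.

\appendix

\section{Proofs for Section \ref{sec:strategy}}

\subsection{Window strategies}

\begin{proof}[Proof of Lemma \ref{lem:first}]
Pair each ranking with the one obtained by exchanging positions $k$ and $l$. Since $s_k=s_l$, the two rankings give $s$ the same likelihood. A log-concave density $f$ satisfies
\[
f(x-a)f(x'-a')\ge f(x-a')f(x'-a)\qquad\text{for }x\ge x',\ a\ge a'.
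\]
Integrating over the ordered scores shows that the ranking with the higher value in position $k$ is at least as likely as its partner. Summing over the pairs gives $U_k(s)\ge U_l(s)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:window}]
(a) Let $F$ and $B$ be the expected utilities of the first free and the first busy candidate, counted as zero when there is no such candidate. Lemma \ref{lem:first} and nonnegativity give
\begin{equation}\label{eq:FB}
\max(F,B)\le\OPT\le F+B.
\end{equation}
The strategies $N$-free and $N$-busy earn at least $F$ and $B$, respectively.

(b) There are finitely many deterministic strategies, and their utilities are continuous in $\theta$. We may thus work at $\theta=0$, where the ranking is uniform, and afterwards take $\theta$ small and positive. Let $N=2n$ with $n\ge r+2$. There are $n$ candidates of value $1$, each free with probability $p$, and $n$ candidates of value $0$ who are always free. Set $1/\gamma=np/(n+1)$. Let $Q_a$ be the uniform distribution on words with $a$ ones, and let $p\to0$ with $n$ fixed.

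With probability $1-O(p)$, no valuable candidate is free. Then $S\sim Q_n$, a busy pick pays $1/\gamma$, and a free pick pays $0$. With probability $np+O(p^2)$, exactly one valuable candidate is free. Then $S\sim Q_{n+1}$, a free pick pays $1/(n+1)$ in expectation given $S$, and a busy pick pays $O(p)$. The other cases have probability $O(p^2)$. Hence, for every strategy,
\[
\gamma\cdot(\text{expected utility})=Q_n(\text{picks busy})+Q_{n+1}(\text{picks free})+O(p).
\]
Counting the ones distinguishes $Q_n$ from $Q_{n+1}$, so $\gamma\cdot\OPT\to2$.

Under both distributions, both statuses occur in the first $N-r$ positions. An $r$-blind strategy therefore obtains at most $1+\Delta+O(p)$ in the display, where $\Delta$ is the total variation distance between the two laws of that prefix. Given its number of ones, the prefix is uniform under both laws. That number is $n-H$ under $Q_n$ and $n+1-H'$ under $Q_{n+1}$, where $H$ and $H'$ count the ones in the last $r$ positions. As $n\to\infty$, both $H$ and $H'$ converge in law to $\mathrm{Bin}(r,1/2)$. So $\Delta$ converges to the distance between this binomial and its shift by one, which is $2^{-r}\binom r{\lfloor r/2\rfloor}\le r^{-1/2}$. Choose $r$ large, then $n$ large, and then $p$ small.

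(c) Give the superstar value $v_1=2N$ and everyone else value $v_2=1$. Set $\gamma=N$ and $p_2=1/2$. Algorithm 1 of \cite{DIL} uses $N$-busy whenever
\[
\frac{v_1/\gamma-v_2}{v_1-v_2/\gamma}\cdot\frac{p_2(1-p_1)}{p_1(1-p_2)}
\]
exceeds every ratio $P[\sigma^1]/P[\sigma^j]$. This holds for all small positive $p_1$ and $\theta$. In the limit $p_1=\theta=0$, the first busy candidate is the superstar with probability $\E[1/(1+\mathrm{Bin}(N-1,1/2))]\le2/N$. So $N$-busy earns at most $1/N+2\cdot2/N=5/N$, while $N$-free earns at least $1-2^{1-N}\ge1/2$. Take $N$ large and use continuity.
\end{proof}

\subsection{Two analytic lemmas}

The first lemma says that, after a small truncation, a log-concave density cannot grow quickly as one moves away from any point in the middle third of its support.

\begin{lemma}\label{lem:trunc}
Let $f$ be a log-concave density and let $J\ge2$. There is an interval $[\alpha,\alpha+\ell]$ of probability at least $1-1/J$ with the following properties. Let $\tilde f$ be the density conditioned on this interval, and let $\kappa=3(\ln J)/\ell$. Then $\tilde f\le\kappa$, the function $\tilde f(t)e^{-\kappa t}$ is nonincreasing on $[\alpha+\ell/3,\infty)$, and the function $\tilde f(t)e^{\kappa t}$ is nondecreasing on $(-\infty,\alpha+2\ell/3]$.
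\end{lemma}

\begin{proof}
Take the upper semicontinuous version of $f$, which attains its maximum $f_*$ at some $t_*$. Put $L=\ln J$, and let the interval be $\{f\ge f_*/J\}$. Suppose that it extends a distance $\ell_+$ to the right of $t_*$. If $\ell_+=0$, concavity of $\ln f$ forces $f=0$ to the right of $t_*$. Otherwise concavity shows that $f(t_*+t)$ is at least $f_*e^{-Lt/\ell_+}$ for $0\le t\le\ell_+$, and at most $f_*e^{-Lt/\ell_+}$ for $t>\ell_+$. The left side is the same.

Integrating, the mass inside the interval is at least $f_*\ell(1-1/J)/L$, and the mass outside is at most $f_*\ell/(JL)$. So the interval has probability at least $1-1/J$, and $\tilde f\le L/(\ell(1-1/J))\le\kappa$.

On the interval, $\ln f$ varies by at most $L$. For $\alpha+\ell/3\le t<t'\le\alpha+\ell$, concavity gives
\[
\frac{\ln f(t')-\ln f(t)}{t'-t}\le\frac{\ln f(t)-\ln f(\alpha)}{t-\alpha}\le\kappa.
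\]
Since $\tilde f$ vanishes beyond $\alpha+\ell$, this proves the first monotonicity claim. The second is symmetric.
\end{proof}

\begin{lemma}\label{lem:det}
Let $\kappa>0$ and $0<\rho<\ell$. Let $f_1,\dots,f_n\ge0$ be functions on $(0,\ell)$ with integrals $x_i\in(0,\infty)$, such that each $f_i(t)e^{-\kappa t}$ is nonincreasing. Put $\mathbf f=(f_1,\dots,f_n)^{\top}$, $\lambda=\sum_if_i$, $D=\diag(x_i)$, and
\[
C=\int_\rho^\ell\frac{\mathbf f(t)\mathbf f(t)^{\top}}{\lambda(t)}\,dt,
\]
with $0/0=0$. Then $D-C$ is positive definite, and $\det D/\det(D-C)\le e^{\kappa\ell}/(\kappa\rho)$.
\end{lemma}

\begin{proof}
For $t\in[\rho,\ell]$, let $B(t)=D-\int_t^\ell\mathbf f\mathbf f^{\top}/\lambda$ and $F_i(t)=\int_0^tf_i$. The monotonicity assumption and $x_i>0$ imply $F_i(\rho)>0$. By Cauchy--Schwarz, $\mathbf f\mathbf f^{\top}/\lambda\preceq\diag(f_i)$. Hence
\[
B(t)\succeq\diag(F_i(t))\succ0.
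\]
Monotonicity also gives
\[
F_i(t)\ge f_i(t)\int_0^te^{-\kappa(t-u)}\,du=f_i(t)\,\frac{1-e^{-\kappa t}}\kappa.
\]
The function $\ln\det B$ is absolutely continuous on $[\rho,\ell]$, and almost everywhere
\[
\frac d{dt}\ln\det B=\frac{\mathbf f^{\top}B^{-1}\mathbf f}{\lambda}\le\frac1\lambda\sum_i\frac{f_i^2}{F_i}\le\frac\kappa{1-e^{-\kappa t}}=\frac d{dt}\ln(e^{\kappa t}-1).
\]
Integrate from $\rho$ to $\ell$, using $B(\rho)=D-C$, $B(\ell)=D$, and $e^{\kappa\rho}-1\ge\kappa\rho$.
\end{proof}

\subsection{Envelopes}

We use two standard facts about a centered circular complex Gaussian vector $z$ with real covariance matrix $G$. The first is the moment formula \cite{Reed}
\[
\E\prod_{i\in A}|z_i|^2=\per(G_A),
\]
where $G_A$ is the principal submatrix on $A$ and $\per$ denotes the permanent. The second is that, if $D=\diag(x_i)\succeq0$ and $D^{1/2}GD^{1/2}\prec I$, then
\[
\E\exp\Big(\sum_ix_i|z_i|^2\Big)=\frac1{\det(I-D^{1/2}GD^{1/2})}.
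\]

\begin{proof}[Proof of Lemma \ref{lem:fixed}]
The densities of the $T_i$ are translates of one log-concave density. Lemma \ref{lem:trunc} gives intervals $[\alpha_i,\alpha_i+\ell]$ with a common length $\ell$ and a common $\kappa$. Until Step 5, we condition on the event $\mathcal T$ that every $T_i$ lies in its interval. The times remain independent under this conditioning.

\medskip\noindent\textbf{Step 1: forming $3m$ groups.} A candidate with $\alpha_i+\ell\le\tau$ is never in $R(\tau)$. A candidate with $\alpha_i\ge\tau$ is almost surely in $R(\tau)$, and we call her \emph{late}. The remaining candidates are \emph{active}. When an active candidate arrives after $\tau$, we assign her a \emph{stretch} and a \emph{distance} as follows.
\begin{itemize}
\item If $\alpha_i\le\tau-\ell/3$, she is in stretch 1, at distance $T_i-\tau\in(0,2\ell/3)$.
\item Otherwise the point $\tau'=\tau+\ell/3$ lies in the middle third of her interval. If $T_i<\tau'$, she is in stretch 2, at distance $\tau'-T_i\in(0,\ell/3)$. If $T_i>\tau'$, she is in stretch 3, at distance $T_i-\tau'\in(0,2\ell/3)$.
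\end{itemize}
A \emph{group} $g$ is a stretch together with a label. Let $\ell_g\in\{\ell/3,2\ell/3\}$ be the length of its range of distances. For active $i$, let $Z_i$ be her group, with $Z_i=0$ if $T_i\le\tau$. The $Z_i$ are independent.

Let $f_{ig}(t)$ be the density of the event that $i$ is in group $g$ at distance $t$, and let $x_{ig}=\int_0^{\ell_g}f_{ig}=\Pr[Z_i=g]$. We omit the pairs $(i,g)$ with $x_{ig}=0$. By Lemma \ref{lem:trunc}, each $f_{ig}(t)e^{-\kappa t}$ is nonincreasing on $(0,\ell_g)$. Let $Y_g$ be the unordered set of distances in group $g$, without the candidates' names, and let $Y=(Y_g)_g$. We first find an envelope for $(Z,Y)$.

\medskip\noindent\textbf{Step 2: a Poisson reference measure.} Put $\rho=1/(\kappa J)$. Then $\rho<\ell/3$, since $J\ln J>1$. Let $\mathcal B$ be the event that some distance is at most $\rho$. All arrival densities are at most $\kappa$, so $\Pr[\mathcal B]\le2N\kappa\rho=2N/J$.

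Let $\Pi$ be the law of independent Poisson processes, one for each group $g$, with intensity $\lambda_g=\sum_if_{ig}$ on $(\rho,\ell_g)$. Their total intensity $\Lambda$ satisfies $\Lambda\le\sum_{i,g}x_{ig}$. Given $Z$, put $A_g=\{i:Z_i=g\}$. The conditional law of $Y$, restricted to the complement of $\mathcal B$, has the following density with respect to $\Pi$:
\[
\Phi_Z(Y)=e^{\Lambda}\prod_g\ind\{|Y_g|=|A_g|\}\,\per\left[\frac{f_{ig}(t)}{x_{ig}\lambda_g(t)}\right]_{i\in A_g,\ t\in Y_g}.
\]
Indeed, the $n$-point part of a Poisson law with intensity $\lambda$ is $e^{-\int\lambda}\frac1{n!}\prod_j\lambda(t_j)\,dt_j$, and the permanent sums over the ways of attaching names to the points.

Define the positive semidefinite matrices
\[
G^g_{ij}=\frac1{x_{ig}x_{jg}}\int_\rho^{\ell_g}\frac{f_{ig}f_{jg}}{\lambda_g}.
\]
Expand the square of each permanent and integrate. With $n=|A_g|$, every term of $\per(G^g_{A_g})$ arises from $n!$ pairs of bijections, which cancels the factor $1/n!$. Thus
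\begin{equation}\label{eq:second}
\int\Phi_Z^2\,d\Pi=e^\Lambda\prod_g\per(G^g_{A_g}).
\end{equation}

\medskip\noindent\textbf{Step 3: averaging over $Z$.} Let $(z_{ig})_i$ be circular complex Gaussian vectors with covariances $G^g$, independent across groups. Apply the moment formula to \eqref{eq:second}, and then use the independence of the $Z_i$:
\begin{align*}
\E_Z\int\Phi_Z^2\,d\Pi
&=e^\Lambda\,\E_z\prod_i\Big(1-\sum_gx_{ig}+\sum_gx_{ig}|z_{ig}|^2\Big)\\
&\le\prod_g\E_z\exp\Big(\sum_ix_{ig}|z_{ig}|^2\Big).
\end{align*}
For the inequality, each factor is nonnegative, $1+a\le e^a$, and $\Lambda\le\sum_{i,g}x_{ig}$.

Apply Lemma \ref{lem:det} to the functions $(f_{ig})_i$. In its notation $G^g=D^{-1}CD^{-1}$, so $D^{1/2}G^gD^{1/2}=D^{-1/2}CD^{-1/2}\prec I$. The factor for group $g$ therefore equals $\det D/\det(D-C)$, which is at most $Je^{\kappa\ell_g}$. Since $e^{\kappa\ell/3}=J$, the three stretches contribute at most $J^3$, $J^2$, and $J^3$ for each label. Hence
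\[
\E_Z\int\Phi_Z^2\,d\Pi\le J^{8m}.
\]
Let $K=J^{8m+1}$. For every measurable $E$, the inequality $\Phi\le K+\Phi^2/(4K)$ gives
\[
\Pr[(Z,Y)\in E]\le\frac{2N}J+K\,(P_Z\otimes\Pi)(E)+\frac1{4J}.
\]
So $K\Pi$ is an envelope for $(Z,Y)$ with slack $3N/J$.

\medskip\noindent\textbf{Step 4: returning to words.} The set $R(\tau)$ is a function of $Z$. Let $V$ record the times and labels of the late candidates. It is independent of $(Z,Y)$. The word $W(\tau)$ is a function $\Psi(Y,V)$: recover the time and label of each point, and sort. Let $\nu$ be $K$ times the law of $\Psi(Y',V)$, where $Y'\sim\Pi$ is independent of $V$. Apply Step 3 for each fixed value of $V$ and average. This shows that $\nu$ is an envelope for $(R(\tau),W(\tau))$ with slack $3N/J$, conditionally on $\mathcal T$.

\medskip\noindent\textbf{Step 5: removing the conditioning.} Let $P_R$ and $P'_R$ be the unconditioned and conditioned laws of $R(\tau)$. Then $\Pr[\mathcal T]P'_R\le P_R$ and $\Pr[\mathcal T^c]\le N/J$. Without conditioning, we obtain
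\[
\Pr[(R(\tau),W(\tau))\in E]\le\Pr[\mathcal T]\,(P'_R\otimes\nu)(E)+\frac{3N}J+\frac NJ\le(P_R\otimes\nu)(E)+\frac{4N}J.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:arrival}]
Choose $-\infty=\tau_0<\tau_1<\dots<\tau_J=\infty$ so that each cell $(\tau_{j-1},\tau_j]$ contains $N/J$ arrivals in expectation. By independence, the expected number of pairs of candidates sharing a cell is at most $J(N/J)^2/2=N^2/(2J)$.

Let $\nu_{ij}$ be the envelope from Lemma \ref{lem:fixed} at time $\tau_j$ for the instance with candidate $i$ deleted. For $j=J$, use the unit mass on the empty word. Put $\nu=\sum_{i,j}\nu_{ij}$, which has mass at most $NJ^{8m+2}$. We show that $\nu$ works for every $k$.

Let $H_j(\cdot\mid R)$ be the law of the word formed by a set $R$ of candidates who are all conditioned to arrive after $\tau_j$. Define
\[
e_{ij}(R)=\sum_w\big(H_j(w\mid R)-\nu_{ij}(w)\big)^+.
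\]
The choice of $\nu_{ij}$ says that $\E\,e_{ij}(R(\tau_j)\setminus\{i\})\le4N/J$.

Let $j_k$ be the cell of the $k$th arrival. Let $\mathcal C_k$ be the event that another arrival follows it in the same cell. Given the history up to the $k$th arrival and the complement of $\mathcal C_k$, the word $S_{>k}$ has law $H_{j_k}(\cdot\mid R_k)$. By convexity of $(\cdot)^+$, and because $\nu\ge\nu_{\sigma_k,j_k}$, the measure $\nu$ is an envelope for $(X_k,S_{>k})$ with slack
\[
\delta_k=\Pr[\mathcal C_k]+\E\big[\ind_{\mathcal C_k^c}\,e_{\sigma_k,j_k}(R_k)\big].
\]
The first terms sum to at most $N^2/(2J)$. Off $\mathcal C_k$, if $\sigma_k=i$ and $j_k=j$, then $R_k=R(\tau_j)\setminus\{i\}$. The random set $R(\tau_j)\setminus\{i\}$ is independent of $T_i$, and each candidate occupies exactly one position. So the second terms sum to at most
\[
\sum_{i,j}\Pr[\tau_{j-1}<T_i\le\tau_j]\;\E\,e_{ij}(R(\tau_j)\setminus\{i\})\le4N^2/J.\qedhere
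\]
\end{proof}

\subsection{The filter and the main theorem}

\begin{proof}[Proof of Lemma \ref{lem:filter}]
Fix a word $y$. For a bounded function $\varphi$ of the state, define
\[
\Gamma_k(\varphi)=\frac{\hat P_{k-1}}M\sum_{x\text{ survives round }k}\varphi(x),\qquad
Q_k\varphi(x)=\E\big[\ind\{S_k=y_k\}\varphi(X_k)\mid X_{k-1}=x\big].
\]
Set $\Gamma_0(\varphi)=\varphi(X_0)$. If some round has no survivors, set all later $\Gamma_k$ and $\hat P_k$ to zero. Note that $\Gamma_k(1)=\hat P_k$.

Given the earlier rounds, $\Gamma_k(\varphi)$ is an average of $M$ i.i.d.\ terms. Each has mean $\Gamma_{k-1}(Q_k\varphi)$ and second moment $\hat P_{k-1}\Gamma_{k-1}(Q_k\varphi^2)$. By induction,
\begin{equation}\label{eq:unbiased}
\E\,\Gamma_k(\varphi)=\E\big[\ind\{S_{\le k}=y_{\le k}\}\varphi(X_k)\big].
\end{equation}
Put $\Delta_k(\varphi)=\Gamma_k(\varphi)-\Gamma_{k-1}(Q_k\varphi)$. For $\varphi\ge0$ we have two bounds:
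\begin{align}
\E|\Delta_k(\varphi)|&\le2\,\E\,\Gamma_k(\varphi),\label{eq:one}\\
\E|\Delta_k(\varphi)|&\le\E\sqrt{\hat P_{k-1}\Gamma_{k-1}(Q_k\varphi^2)/M}\le\sqrt{\Pr[S_{<k}=y_{<k}]\;\E\,\Gamma_k(\varphi^2)/M}.\label{eq:two}
\end{align}
The first is the triangle inequality. The second uses the conditional variance, followed by Cauchy--Schwarz and \eqref{eq:unbiased}.

Let $h_k(x)=\Pr[S_{>k}=y_{>k}\mid X_k=x]$. Then $h_N=1$ and $h_{k-1}=Q_kh_k$, so
\[
\hat P(y)-P(y)=\sum_{k=1}^N\Delta_k(h_k).
\]
Let $\nu_k$ be the envelope for $(X_k,S_{>k})$. Split $h_k=\varphi_k+\psi_k$, where $\varphi_k=\min(h_k,\nu_k(y_{>k}))$.

We have $\varphi_k^2\le\nu_k(y_{>k})h_k$, and $\E\,\Gamma_k(h_k)=P(y)$ by \eqref{eq:unbiased}. Now sum over $y$. By \eqref{eq:two} and Cauchy--Schwarz,
\begin{align*}
\sum_y\E|\Delta_k(\varphi_k)|
&\le M^{-1/2}\sum_y\sqrt{\Pr[S_{<k}=y_{<k}]\,\nu_k(y_{>k})\,P(y)}\\
&\le M^{-1/2}\Big(\sum_y\Pr[S_{<k}=y_{<k}]\,\nu_k(y_{>k})\Big)^{1/2}\le\sqrt{mK/M}.
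\end{align*}
By \eqref{eq:one} and \eqref{eq:unbiased}, summing first over the prefix $y_{\le k}$,
\[
\sum_y\E|\Delta_k(\psi_k)|\le2\,\E\sum_w\big(\Pr[S_{>k}=w\mid X_k]-\nu_k(w)\big)^+\le2\delta_k.
\]
Summing both bounds over $k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
Apply Lemma \ref{lem:filter} with the envelopes of Lemma \ref{lem:arrival}. Here $mK/M=N/J^2$, so the total error is at most $N^{3/2}/J+10N^2/J\le11N^2/J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:est} with $m=3$ gives $\sum_y\E|\hat P_i(y)-P_i(y)|\le\eps/N$ for every $i$. If $\hat k$ maximizes $\hat U_k(s)$, then
\begin{equation}\label{eq:regret}
\max_kU_k(s)-U_{\hat k}(s)\le\sum_k|\hat U_k(s)-U_k(s)|.
\end{equation}
The algorithm's randomness is independent of the actual ranking and statuses, so its expected utility is $\sum_s\E\,U_{\hat k}(s)$. The map $(s,k)\mapsto(s^k,s_k)$ is injective. By \eqref{eq:U} and \eqref{eq:regret}, the expected loss is therefore at most
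\[
\sum_i\sum_ca_i(c)\sum_y\E|\hat P_i(y)-P_i(y)|\le\eps\cdot\frac1N\sum_i\sum_ca_i(c).
\]
The quantity multiplying $\eps$ is the expected utility of selecting a uniformly random position, which is at most $\OPT$. Finally, there are $N^2$ calls to \textsc{Estimate}, each making at most $NM$ steps of cost $O(N)$.
\end{proof}

\section{Proofs for Section \ref{sec:welfare}}

\begin{proof}[Proof of Theorem \ref{thm:acc}(a)]
Fix the statuses and the noise. Within any fixed set of candidates, the value of the maximizer of $\theta v_i+\xi_i$ is nondecreasing in $\theta$. Hence the quantities $F$ and $B$ in \eqref{eq:FB} are nondecreasing in $\theta$, and
\[
\OPT(\theta')\ge\max(F(\theta),B(\theta))\ge\OPT(\theta)/2.\qedhere
\]
\end{proof}

The remaining claims share one construction. Let the noise be standard Gaussian or standard Gumbel, with distribution function $G$. Fix $0<\theta<\theta'$, a number $b\in(0,1)$, and a finite \emph{pool} of always-free candidates with values in $\{0,1\}$. Let $v_{\rm top}$ be the value of the highest-ranked member of the pool, and let $\mu(\theta)$ be its expectation at accuracy $\theta$. For $V>1$, add
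\[
n=\big\lceil1/G\big(-\tfrac{\theta+\theta'}2V\big)\big\rceil
\]
always-busy candidates of value $V$, called \emph{yardsticks}, and set $\gamma=V/b$. The instance is standard, and every busy pick pays exactly $b$.

\begin{lemma}\label{lem:yard}
As $V\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] At accuracy $\theta'$, with probability tending to one all yardsticks precede the entire pool. Moreover, $\OPT(\theta')\to\max(b,\mu(\theta'))$.
\item[(ii)] At accuracy $\theta$, with probability tending to one a yardstick is ranked first. Let $\mathbf x$ be the sorted vector of pool scores. For every Borel set $A$ whose boundary has Lebesgue measure zero,
\[
\liminf\OPT(\theta)\ge b+\E\big[(v_{\rm top}-b)\ind\{\mathbf x\in A\}\big].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For both distributions and each fixed $d>0$,
\begin{equation}\label{eq:rapid}
G(t-d)/G(t)\to0\qquad\text{as }t\to-\infty.
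\end{equation}
It follows that, for each fixed $x$, we have $nG(x-\theta'V)\to0$ and $nG(x-\theta V)\to\infty$.

The first limit and a union bound show that the yardsticks precede the pool with probability tending to one. The status vector is then the single word $0\cdots01\cdots1$. Given this word, the expected value of the first free candidate tends to $\mu(\theta')$. All utilities are at most $1$, so Lemma \ref{lem:first} gives (i).

At accuracy $\theta$, any one yardstick has a score tending to infinity, so a yardstick is first with probability tending to one. Condition on the pool scores, and consider a pool member with score $x$. The number $L$ of yardsticks below her can be read from the status vector, and has law $\mathrm{Bin}(n,G(x-\theta V))$. Its mean diverges, so $L/(nG(x-\theta V))\to1$ in probability. By \eqref{eq:rapid}, for each $d>0$, with probability tending to one
\[
G(x-d-\theta V)<L/n<G(x+d-\theta V).
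\]
Thus $\theta V+G^{-1}(L/n)\to x$ in probability, and the firm can estimate $\mathbf x$ consistently. Let it select the first free candidate when the estimate lies in $A$, and a busy candidate otherwise. Bounded convergence gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:acc}(b) and Theorem \ref{thm:top}]
Fix a small $q>0$, let $z$ satisfy $\Pr[\xi>z]=q$, and set $b=q$. Choose $d\in(0,\eps)$ so small that
\[
\Pr[\xi>z+d]\ge q-q^2/2\qquad\text{and}\qquad\Pr[\xi>z-d]\le q+q^2.
\]
The pool has one candidate of value $1$ and $h$ candidates of value $0$. Set $\theta=\sqrt{2\ln h}-z$ and $\theta'=\theta+d$. Let $A$ be the set on which the top pool score exceeds $\sqrt{2\ln h}+d$.

The maximum of $h$ standard Gaussians, minus $\sqrt{2\ln h}$, tends to zero in probability. So as $h\to\infty$,
\[
\mu(\theta)\to q,\qquad\mu(\theta')\to\Pr[\xi>z-d]>q,\qquad\E[(v_{\rm top}-b)\ind\{\mathbf x\in A\}]\to(1-q)\Pr[\xi>z+d].
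\]
Fix $h$ large and then take $V$ large. Lemma \ref{lem:yard} gives
\[
\mu(\theta)\le q+q^2,\qquad\mu(\theta')>b,\qquad\OPT(\theta)\ge2q-2q^2,\qquad\OPT(\theta')\le q+3q^2.
\]
Hence $\OPT(\theta')/\OPT(\theta)\le(1+3q)/(2-2q)$, which is at most $1/2+\eps$ for small $q$.

Let $\phi$ be the probability that the optimal strategy selects a free candidate at accuracy $\theta$. By Lemma \ref{lem:first}, free picks contribute at most $\mu(\theta)$ to its utility. So $\OPT(\theta)\le\mu(\theta)+q(1-\phi)$, which gives $\phi\le3q$. When the strategy selects a busy candidate, it selects the first one. She is in position $1$ except on an event whose probability vanishes as $V\to\infty$.

At accuracy $\theta'$, the word $0\cdots01\cdots1$ has probability tending to one. Given this word, the first free candidate has expected value tending to $\mu(\theta')>b$. So the optimal strategy selects her, in position $n+1$. Taking $q$ small and $V$ large proves Theorem \ref{thm:top}.
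\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:acc}(c)]
The pool has two candidates, with values $1$ and $0$. Set $\theta=\ln3$ and $b=3/4$. The variables $e^{-\text{score}}$ of the two candidates are independent exponentials with rates $3$ and $1$. With probability $3/4$ the better candidate is first, and then the gap between these variables is exponential with rate $1$. Otherwise the gap is exponential with rate $3$. Let $A$ be the set on which the gap exceeds $\frac12\ln3$. Then
\[
\E[(v_{\rm top}-b)\ind\{\mathbf x\in A\}]=\frac34\cdot\frac14\cdot3^{-1/2}-\frac14\cdot\frac34\cdot3^{-3/2}=\frac1{8\sqrt3}.
\]
By Lemma \ref{lem:yard}, as $V\to\infty$ we have $\liminf\OPT(\theta)\ge\frac34+\frac1{8\sqrt3}>0.822$ and $\OPT(\theta')\to e^{\theta'}/(1+e^{\theta'})$. The last expression tends to $3/4$ as $\theta'\downarrow\theta$. Since $0.75/0.822<0.92$, it suffices to take $\theta'$ close to $\theta$ and then $V$ large.
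\end{proof}

\section{Proofs for Section \ref{sec:beyond}}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Put $a_i(c)=\Pr[c_i=c]\,u_i(c)$, so that \eqref{eq:U} still holds. Run \textsc{Select} with $m=d+1$ labels, the same $J$, and $M=mJ^{8m+4}$. Return the prescribed number of positions with the largest estimates $\hat U_k(s)$. The loss at $s$ is at most the sum of $|\hat U_k(s)-U_k(s)|$ over the symmetric difference between this set and an optimal set. It is therefore at most the right side of \eqref{eq:regret}. As in the proof of Theorem \ref{thm:main}, the expected loss is at most $\frac\eps N\sum_{i,c}a_i(c)$. A uniformly random set of the prescribed size earns at least $\frac1N\sum_{i,c}a_i(c)$, which completes the proof.
\end{proof}

\end{document}
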